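# Convergence in total variation of the regularization path in high-dimensional penalized regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how far the regularization path of a penalized least squares estimator can be followed before its law, given the design, depends on the law of the errors. The design is Gaussian with arbitrary covariance, or more generally rotation invariant, and the number $p$ of variables may be much larger than the sample size $n$. For every penalty, convex or not, a part of the path that involves at most $s$ variables can be coupled so as to coincide with the path obtained from Gaussian errors of the same norm, provided that $s\log(ep/s)=o(n^{2/3})$. The exponent becomes $1-1/k$ when the first $k-1$ moments of the errors are Gaussian. These thresholds exceed the barrier $\sqrt n$ that applies to worst-case designs, and they are sharp. For the lasso we compute the limiting total variation distance to the Gaussian model throughout the transition. The main tool is a central limit theorem for the projection of a randomly rotated vector on a subspace selected, by an arbitrary rule, from the vector itself.

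## 1. Introduction

Consider the linear model $y=X\beta+\varepsilon$, where $X$ is an $n\times p$ matrix, and the contrast process
$$\Lambda_n(\phi,t)=\frac1{2n}\|y-X\phi\|^2+J_n(\phi,t),\qquad \phi\in\mathbb R^p,\ t\in\mathrm T. \tag{1}$$
Its minimizers, as a function of $t$, form the *regularization path*. The lasso corresponds to $J_n(\phi,t)=tn^{-1/2}\|\phi\|_1$.

For fixed $p$ and $t$, Knight and Fu (2000) showed that the lasso behaves asymptotically as if $X^T\varepsilon$ were Gaussian. Since $t$ is chosen after looking at the path, Germain and Roueff (2010) proved this for the path as a whole, by means of a pathwise argmin theorem. Their argument needs a fixed dimension and isolated minimizers, and it does not give functional convergence for the $\ell^0$ penalty. Regularization paths, however, are mostly used when $p$ is large.

Two kinds of results are available for large $p$. When $p$ is proportional to $n$, averages over the coordinates of the lasso have been described precisely; see Bayati and Montanari (2012), Miolane and Montanari (2021) and Celentano et al. (2023). These results do not identify the joint law of the selected variables and their coefficients.

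The second kind compares a selection procedure with its Gaussian counterpart, in the spirit of Chernozhukov et al. (2013). If there are $M$ candidate models, the bound of Tian and Taylor (2017) for selective pivots is informative when $\log M=o(n^{1/8})$. The bound of Belloni et al. (2024) for the maximizer of a finite empirical process requires at least $\log M=o(n^{1/3})$. The latter scale is also the limit of the general central limit theorem on rectangles (Fang and Koike, 2021). Tibshirani et al. (2018) show that selective pivots can fail in high dimension. For models with $s$ variables, $\log M$ is of order $s\log(ep/s)$.

We determine the depth down to which the entire law of the path is Gaussian, for a typical design. We use the following assumptions, in which $k\ge3$ is a fixed integer.

**Assumption 1.** The errors are i.i.d., with a bounded density $f$ that does not depend on $n$, and $E|\varepsilon_1|^{2k}<\infty$. Their first $k-1$ moments are those of $\mathcal N(0,1)$.

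**Assumption 2.** The design is independent of the errors, and $QX$ has the same law as $X$ for every $n\times n$ orthogonal matrix $Q$.

For $k=3$, matching the moments only means that the errors are centered and standardized. Symmetric errors with eight moments allow $k=4$. Assumption 2 holds if the rows of $X$ are i.i.d. $\mathcal N(0,\Sigma)$, for any $\Sigma$. It also holds if $X$ is uniform among the designs with a prescribed Gram matrix, and no condition is placed on that matrix.

Let $\kappa$ be the $k$-th cumulant of $\varepsilon_1$ and $\Phi$ the standard normal distribution function. Set
$$N=n^{1-1/k},\qquad a=\frac{\kappa}{\sqrt{k!}},\qquad \Psi(x)=2\Phi\Big(\frac{|a|\,x^{k/2}}2\Big)-1 .$$
For two statistics $Y,Y'$ computed with the same design, $d_X(Y,Y')$ denotes the total variation distance between the laws of $(X,Y)$ and $(X,Y')$. It is the mean of the distance between the conditional laws given $X$. It is also the smallest probability of $Y\ne Y'$ among couplings that share the design.

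We first state the result for the lasso path $\hat\beta_n$. Let $\tau_s$ be the value of $t$ at which an $(s+1)$-th distinct variable enters as $t$ decreases. The *stopped path* is $\hat\beta_n^{[s]}(t)=\hat\beta_n(t\vee\tau_s)$. A superscript $G$ indicates that the errors are standard Gaussian.

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold, with $\kappa\ne0$, and that $X$ has i.i.d. $\mathcal N(0,1)$ entries. Suppose that $n\le p\le n^B$ and $\|\beta\|\le n^B$ for a constant $B$, and that $\beta$ has $o(N/\log n)$ non-zero coordinates. If $1\le s\le n/3$ and*
$$\frac{2s\log(p/s)}{N}\longrightarrow x\in[0,\infty],$$
*then*
$$d_X\big(\hat\beta_n^{[s]},\hat\beta_n^{[s],G}\big)\longrightarrow\Psi(x),$$
*where $\Psi(\infty)=1$.*

Thus, for skewed errors, the stopped path is asymptotically Gaussian in total variation if and only if $s\log(p/s)=o(n^{2/3})$.

The positive half of this statement holds for every penalty, every Gram matrix and every $\beta$. At that level of generality, the errors must be compared with
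$$\varepsilon^\circ=\|\varepsilon\|\,g/\|g\|,$$
where $g\sim\mathcal N(0,I_n)$ is independent of everything else. These are Gaussian errors rescaled to the same norm.

Let $\mathrm T$ be any set and $J_n$ any function with values in $(-\infty,\infty]$. We only require that the minimum of (1) be finite and attained, and that the set of variables *used* by the path be a measurable function of the data. A variable is used if it is non-zero in some minimizer for some $t\in\mathrm T$.

**Theorem 2.** *Suppose that Assumptions 1 and 2 hold, that $1\le s\le p$, and that*
$$s\log(ep/s)=o(N). \tag{2}$$
*Then the models with errors $\varepsilon$ and $\varepsilon^\circ$ can be coupled, with the same design, so that the following holds with probability tending to one. Either both paths use more than $s$ variables, or the two sets of minimizers are equal for every $t\in\mathrm T$. The convergence is uniform in $\beta$, $\mathrm T$, $J_n$ and the law of $X$.*

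Theorem 4 below gives conditions under which $\varepsilon^\circ$ can be replaced by $g$.

**Remark 1.** The substance of these results is that the design is held fixed, as in Knight and Fu (2000). After averaging over $X$, Assumption 2 makes the laws of the paths with errors $\varepsilon$ and $\varepsilon^\circ$ equal at every depth. Theorem 1 shows that the conditional laws nevertheless become asymptotically singular.

**Remark 2.** Theorem 2 is a statement about most designs, and it cannot hold for all of them. Take a one-way layout with $p$ groups of size $n/p$, and $k=3$. Sum the cubes of the $p$ standardized group errors and divide by $\sqrt p$. This statistic has bounded variance and mean $\kappa p/\sqrt n$, so it detects skewness as soon as $p\gg\sqrt n$. By Theorem 2, most designs with the same Gram matrix allow $p=o(n^{2/3})$.

**Remark 3.** The rescaling in $\varepsilon^\circ$ cannot be dropped under (2) alone. For the design of Theorem 1 and $\beta=0$, the first knot of the lasso is $n^{-1/2}\|\varepsilon\|$ times the maximum of $p$ independent absolute standard normal variables. This maximum has relative fluctuations of order $1/\log p$. If $\log p\gg\sqrt n$, the first knot therefore reveals the fluctuations of $\|\varepsilon\|$, whose variance depends on $E\varepsilon_1^4$.

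Section 2 contains the limit theorem on which everything rests. Section 3 applies it to penalized least squares and removes the rescaling. Examples are given in Section 4 and final comments in Section 5. The longer proofs are in the appendix.

## 2. A central limit theorem for selected projections

A *selector* on $\mathbb R^n$ consists of a finite set $\mathcal D$ of labels, a Borel map $D:\mathbb R^n\to\mathcal D$, and orthogonal projections $\Pi_d$, $d\in\mathcal D$, of rank at most $s$. It reports
$$S(z)=\big(D(z),\ \Pi_{D(z)}z,\ \|z\|\big).$$
Let $Q$ be a Haar orthogonal matrix independent of the errors. Let $\Delta_n$ be the total variation distance between the laws of
$$\big(Q,S(Q^T\varepsilon)\big)\qquad\text{and}\qquad\big(Q,S(Q^T\varepsilon^\circ)\big).$$

**Theorem 3.** *Under Assumption 1, consider a sequence of selectors satisfying one of the following conditions.*

- *(C-1) $\log|\mathcal D|+s=o(N)$. In this case put $x=0$.*
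- *(C-2) $s=o(N)$ and, for some $x\in(0,\infty)$,*
$$2\log|\mathcal D|\le(x+o(1))N,\qquad \|\Pi_{D(\varepsilon^\circ)}\varepsilon^\circ\|^2\ge(x-o_P(1))N .$$
- *(C-3) There is a single label, its projection has rank $s$, and $s/N\to x\in(0,\infty)$.*

*Then $\Delta_n\to\Psi(x)$. The limit is the same if $\|z\|$ is omitted from $S(z)$.*

The approximate normality of most projections of a high-dimensional vector goes back to Sudakov (1978) and Diaconis and Freedman (1984). Klartag and Sodin (2012) showed that a random direction improves the Berry–Esseen rate. In Theorem 3 the subspace may depend on the vector in an arbitrary way.

Two ideas in the proof have precedents. Klartag and Regev (2011) combined a random rotation with hypercontractivity to sample small subsets of the sphere. The identification of a likelihood ratio from its second moment is the principle behind Janson (1995).

We first prepare the notation. Put $\lambda=N/n=n^{-1/k}$. Since $nP(|\varepsilon_1|>\lambda^{-1/2})\to0$, we may replace $f$ by its conditional density $f_n$ on $[-\lambda^{-1/2},\lambda^{-1/2}]$. This changes both models by $o(1)$ in total variation.

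Let $\rho_r$ be the density of $\varepsilon/\|\varepsilon\|$ given $\|\varepsilon\|=r$, with respect to the uniform probability on the sphere. For unit vectors with $\theta^T\theta'=R$, define
$$K_r(R)=E\big[\rho_r(Q\theta)\rho_r(Q\theta')\big].$$

**Proposition 1.** *Consider deterministic sequences such that*
$$r^2=n+O(\sqrt n),\qquad q\ge0,\quad q/\lambda\to x<\infty,\qquad 0\le n-m=O(N),\qquad h=o(N).$$
*Let $\omega,\omega'$ be independent and uniform on a subset of the unit sphere of $\mathbb R^m$ of relative measure $e^{-h}$. Then*
$$E\,K_r\big(q+(1-q)\,\omega^T\omega'\big)\longrightarrow\exp(a^2x^k).$$

Write $P$ and $P^\circ$ for the two models. In each of them let $z=r\theta$ be the rotated error vector, with $\|\theta\|=1$, and put $b=\Pi_{D(z)}\theta$ and $q=\|b\|^2$. Let $H_j$ be the orthonormal Hermite polynomials, and define
$$W=n^{-1/2}\sum_{i=1}^nH_k(\sqrt n\,v_i),\qquad v=Qb/\|b\| .$$

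**Proposition 2.** *If $q/\lambda\to x\in(0,\infty)$ in probability, then $W$ converges in law to $\mathcal N(0,1)$ under $P^\circ$, and to $\mathcal N(ax^{k/2},1)$ under $P$.*

Both propositions are proved in the appendix.

*Proof of Theorem 3.* Under $P^\circ$, the variables $Q$, $r$ and $\theta$ are independent, and $\theta$ is uniform. The likelihood ratio of $(Q,z)$ is $\rho_r(Q\theta)$. In particular $z$, and hence $S=S(z)$, has the same law in both models. The likelihood ratio of $(Q,S)$ is
$$L=\int\rho_r(Q\theta)\,\nu_S(d\theta),$$
where $\nu_S$ is the law of $\theta$ given $S$. We have $\Delta_n=\frac12E^\circ|L-1|$ and $E^\circ[L\mid S]=1$.

**Step 1. The conditional law.** Under $\nu_S$ we have $\theta=b+\sqrt{1-q}\,\omega$. Here $\omega$ is uniform on the subset of the unit sphere of $\ker\Pi_D$ on which the observed label is selected. Let $e^{-h}$ be the relative measure of this subset.

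For a fixed label $d$, this relative measure is the conditional probability of $\{D=d\}$ given $r$ and $\Pi_d\theta$. Hence, for $0<\gamma<1$,
$$E\,e^{h+\gamma nq/2}\le\sum_{d\in\mathcal D}E\,e^{\gamma n\|\Pi_d\theta\|^2/2}\le\sum_{d\in\mathcal D}E\,e^{\gamma\|\Pi_dg\|^2/2}\le|\mathcal D|(1-\gamma)^{-s/2}.$$
The second inequality is Jensen's inequality applied to $\|g\|^2$. By Markov's inequality,
$$\gamma nq+2h\le2\log|\mathcal D|-s\log(1-\gamma)+O_P(1). \tag{3}$$
It follows that, in all three cases,
$$q/\lambda\to x\ \text{ in probability},\qquad h=o_P(N). \tag{4}$$
In case (C-1) this is immediate from (3). In case (C-2), combine (3) with the lower bound on $nq$ and let $\gamma\uparrow1$. In case (C-3), $h=0$ and $nq/s\to1$ in probability.

**Step 2. The second moment.** Put $\mu=ax^{k/2}$. By Fubini's theorem,
$$E^\circ[L^2\mid S]=\iint K_r(\theta^T\theta')\,\nu_S(d\theta)\,\nu_S(d\theta').$$
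We have $r^2=n+O_P(\sqrt n)$, and Proposition 1 holds along every admissible deterministic sequence. So (4) gives
$$E^\circ[L^2\mid S]\to e^{\mu^2}\quad\text{in probability}. \tag{5}$$
If $\mu=0$, then $E^\circ[\,|L-1|\mid S]$ tends to zero in probability. It is bounded by 2, so $\Delta_n\to0$.

**Step 3. The limit when $\mu\neq0$.** Choose $S$-measurable events $A_n$, of probability tending to one, on which the convergence in (5) is uniform. Let $\psi$ be bounded and continuous, and let $Z\sim\mathcal N(0,1)$. Since $W$ is a function of $(Q,S)$, Proposition 2 gives
$$E^\circ\big[1_{A_n}(L-\psi(W))^2\big]\to e^{\mu^2}-2E\psi(Z+\mu)+E\psi(Z)^2=E\big(e^{\mu Z-\mu^2/2}-\psi(Z)\big)^2 .$$
The right-hand side can be made arbitrarily small, and $E^\circ[L1_{A_n^c}]\to0$. Therefore
$$\Delta_n\to\tfrac12E\big|e^{\mu Z-\mu^2/2}-1\big|=\Psi(x).$$

Finally, the probabilities of $\{\operatorname{sgn}(\mu)W>|\mu|/2\}$ in the two models differ by $\Psi(x)+o(1)$. This event does not involve $\|z\|$, which proves the last assertion. ∎

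## 3. Penalized least squares

### 3.1. Arbitrary penalties

*Proof of Theorem 2.* By Assumption 2 we may write $X=QX_0$, where $Q$ is Haar and independent of $X_0$. Condition on $X_0$. With $z=Q^T\varepsilon$,
$$\|y-X\phi\|=\|X_0(\beta-\phi)+z\| .$$
The set $F$ of variables used by the path is therefore a function of $z$.

If $|F|\le s$, take $F$ as the label, and let $\Pi_F$ project on the span of the corresponding columns of $X_0$. Otherwise use one additional label, with the zero projection. Then $|\mathcal D|\le1+(ep/s)^s$, so (2) implies (C-1). Since Theorem 3 holds for every sequence of selectors, $\Delta_n\to0$ uniformly in $X_0$, $\beta$, $\mathrm T$ and $J_n$.

Given $(X_0,Q)$, couple the two values of $S$ maximally, and then draw each error vector from its conditional law. When the common label is a set $F$, the minimizers of (1) are exactly its minimizers among the vectors supported by $F$. These depend on $z$ only through $\Pi_Fz$, which is the same in the two models. ∎

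### 3.2. Removing the rescaling

For the lasso, the residual correlations are
$$c(t)=n^{-1/2}X^T\big(y-X\hat\beta_n(t)\big).$$
They satisfy $|c_j(t)|\le t$, with equality when variable $j$ is active. Put $C_n=n^{-1}X^TX$.

**Theorem 4.** *Suppose that Assumption 1 holds and that the design is deterministic. In each of the following cases, $\varepsilon^\circ$ can be coupled with standard Gaussian errors so that the two paths coincide on $\mathrm T$ with probability tending to one.*

- *(i) $E\varepsilon_1^4=3$.*
- *(ii) The rank of $X$ is $o(n)$. In this case the two values of $X^Ty$ can be made equal.*
- *(iii) The path is that of the lasso. Moreover, for a constant $B>1$ and integers $m<p$ with $m\log(ep/m)=o(n)$:*
  - *$\mathrm T\subset[1/B,\infty)$;*
  - *the principal submatrices of $C_n$ of order $m$ have their eigenvalues in $[1/B,B]$;*
  - *under Gaussian errors, with probability tending to one, at most $m$ indices satisfy $\sup_{t\in\mathrm T}|c_j(t)|/t>1-1/B$.*

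The last condition in (iii) bounds the number of variables that come close to entering. This number may be much larger than the $s$ of (2). For a random design independent of the errors, it suffices that the conditions hold with probability tending to one, as one sees by conditioning on $X$.

## 4. Examples

Assumptions 1 and 2 are in force in this section.

### 4.1. Ridge, bridge and lasso in growing dimension

Let $X$ have rank $p$, and let $J_n(\phi,t)$ be proportional to $t\sum_j|\phi_j|^\gamma$, with $\gamma>0$ and $t\in[0,\infty)$. The path is a function of $X^Ty$. It also determines $X^Ty$, through its value at $t=0$.

If $p/N\to x<\infty$, Theorems 3 and 4(ii) show that the distance $d_X$ between the entire path and its Gaussian counterpart tends to $\Psi(x)$. For $\kappa\ne0$, the entire path is thus asymptotically Gaussian if and only if
$$p=o(n^{1-1/k}).$$
Necessity for larger $p$ follows by keeping $\lfloor xN\rfloor$ coordinates of $X^Ty$.

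In the Gaussian model, $\sqrt n(\hat\beta_n(t)-\beta)$ minimizes
$$-U^T\phi+\tfrac12\phi^TC_n\phi+nJ_n(\beta+n^{-1/2}\phi,t),\qquad U\sim\mathcal N(0,C_n).$$
This is the finite-sample form of the limit contrast of Germain and Roueff (2010). Because the penalty is not linearized, the approximation holds on the whole half-line.

### 4.2. The $\ell^0$ penalty and information criteria

For the $\ell^0$ penalty the path jumps, and the minimizer is not unique at the jumps. This is why functional convergence is not obtained in Germain and Roueff (2010). Theorem 2 applies without change: the coupled paths have the same jumps at the same values of $t$.

More generally, let a model $\hat F$ with at most $s$ variables be chosen by any measurable function of $(X^TX,X^Ty,\|y\|)$. Examples are best subset selection, and AIC, BIC or $C_p$ minimized over the models of size at most $s$ on a path. The path searched may use any number of variables.

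Apply Theorem 3 with label $\hat F$, adding $X_0\beta$ to the range of each projection. Under (2), the selected model, its least squares coefficients and its residual sum of squares are jointly at distance $d_X=o(1)$ from their counterparts with errors $\varepsilon^\circ$. No sparsity of $\beta$ is needed.

## 5. Conclusion

For a typical design, the Gaussian description of the regularization path extends from fixed dimension to $s\log(ep/s)=o(n^{1-1/k})$. It holds in total variation and for all penalties, once the norm of the errors is matched. For the lasso this threshold is exact, and $\Psi$ describes the transition. In the critical window, the $k$-th Hermite moment of the errors projected on the selected variables gives an asymptotically optimal test between the two error laws.

The proof uses the rotation invariance of both the design and the squared loss. It does not cover the generalized linear models and least absolute deviations that Germain and Roueff treat in fixed dimension. Nor does it replace the bounds cited in the introduction, which apply at smaller depths to specified designs and allow discrete errors.

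## References

Bayati, M. and Montanari, A. (2012). The LASSO risk for Gaussian matrices. *IEEE Trans. Inform. Theory* 58.

Bellec, P. C. and Zhang, C.-H. (2021). Second-order Stein: SURE for SURE and other applications in high-dimensional inference. *Ann. Statist.* 49.

Belloni, A., Fang, E. X. and Shen, S. (2024). Anti-concentration inequalities for the difference of maxima of Gaussian random vectors. arXiv:2408.13348.

Celentano, M., Montanari, A. and Wei, Y. (2023). The Lasso with general Gaussian designs with applications to hypothesis testing. *Ann. Statist.* 51.

Chernozhukov, V., Chetverikov, D. and Kato, K. (2013). Gaussian approximations and multiplier bootstrap for maxima of sums of high-dimensional random vectors. *Ann. Statist.* 41.

Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, Vol. I.

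Diaconis, P. and Freedman, D. (1984). Asymptotics of graphical projection pursuit. *Ann. Statist.* 12.

Fang, X. and Koike, Y. (2021). High-dimensional central limit theorems by Stein's method. *Ann. Appl. Probab.* 31.

Germain, J.-F. and Roueff, F. (2010). Weak convergence of the regularization path in penalized M-estimation. *Scand. J. Statist.* 37.

Janson, S. (1995). Random regular graphs: asymptotic distributions and contiguity. *Combin. Probab. Comput.* 4.

Klartag, B. and Regev, O. (2011). Quantum one-way communication can be exponentially stronger than classical communication. *Proc. 43rd ACM STOC.*

Klartag, B. and Sodin, S. (2012). Variations on the Berry–Esseen theorem. *Theory Probab. Appl.* 56.

Knight, K. and Fu, W. (2000). Asymptotics for lasso-type estimators. *Ann. Statist.* 28.

Miolane, L. and Montanari, A. (2021). The distribution of the Lasso: uniform control over sparse balls and adaptive parameter tuning. *Ann. Statist.* 49.

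Nelson, E. (1973). The free Markoff field. *J. Funct. Anal.* 12.

Sudakov, V. N. (1978). Typical distributions of linear functionals in finite-dimensional spaces of high dimension. *Soviet Math. Dokl.* 19.

Tian, X. and Taylor, J. (2017). Asymptotics of selective inference. *Scand. J. Statist.* 44.

Tibshirani, R. J. (2013). The lasso problem and uniqueness. *Electron. J. Statist.* 7.

Tibshirani, R. J., Rinaldo, A., Tibshirani, R. and Wasserman, L. (2018). Uniform asymptotic inference and the bootstrap after model selection. *Ann. Statist.* 46.

## Appendix: detailed proofs

We start with a standard local limit theorem, in the form needed here.

**Lemma 1.** *Let $Y_n\to Y$ in total variation in $\mathbb R^d$, with $\|Y_n\|^2$ uniformly integrable. Suppose that the sum of three independent copies of $Y_n$ has a density bounded uniformly in $n$. Then the centered sum of $n$ independent copies of $Y_n$, divided by $\sqrt n$, has a continuous density for $n\ge6$. This density converges uniformly to that of $\mathcal N(0,\operatorname{Cov}Y)$.*

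*Proof.* Let $\varphi_n$ and $\varphi$ be the characteristic functions of $Y_n$ and $Y$. Then $\varphi_n\to\varphi$ uniformly, and $\sup_n\int|\varphi_n|^6<\infty$ by Plancherel's theorem. Since $\varphi^3$ is the transform of a density, $\operatorname{Cov}Y$ is invertible and $\sup_{\|t\|\ge\delta}|\varphi(t)|<1$ for every $\delta>0$. The region $\|t\|\ge\delta$ thus contributes an exponentially small term to the inversion formula.

For $\delta$ small and $n$ large, uniform integrability gives $|\varphi_n(t)|\le e^{-c\|t\|^2}$ on $\|t\|\le\delta$. Lindeberg's theorem and dominated convergence complete the proof. ∎

**Lemma 2.** *Let $r^2=n+O(\sqrt n)$ and fix $A>0$. For large $n$:*

- *(i) $K_r(R)=\exp(na^2R^k+o(1))$, uniformly in $|R|\le A\lambda$;*
- *(ii) $K_r(R)\le C_A(1-R^2)^{-(n-3)/2}e^{-AN|R|/6}$ for $A\lambda\le|R|<1$;*
- *(iii) $K_r(R)\le c^n$ for all $R$, with $c$ independent of $A$.*

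*Proof.* Write $E_n$ for the expectation under $f_n$. For $j\le k$, truncation changes the $j$-th moment by $o(\lambda^{k-j/2})=o(n^{-1/2})$. Therefore
$$E_nH_j=o(n^{-1/2})\quad(1\le j<k),\qquad E_nH_k=a+o(1). \tag{6}$$

**Step 1. A change of measure.** Consider Mehler's kernel
$$M_\zeta(v,v')=(1-\zeta^2)^{-1/2}\exp\Big(\frac{2\zeta vv'-\zeta^2(v^2+v'^2)}{2(1-\zeta^2)}\Big)=\sum_{j\ge0}\zeta^jH_j(v)H_j(v').$$
Put $V=(1+|v|)(1+|v'|)$. As a function of complex $\zeta$, the kernel is analytic and bounded by a constant $C_A$ on the disc of radius $\min(1/2,8A/V)$. On the support of $f_n\otimes f_n$ we have $V\le4/\lambda$, so this radius is at least $2A\lambda$ for large $n$. For $|\zeta|\le A\lambda$ and $l\le k$, Cauchy's estimates give, on this support,
$$M_\zeta\le C_A,\qquad\Big|M_\zeta(v,v')-\sum_{j\le l}\zeta^jH_j(v)H_j(v')\Big|\le C_A(|\zeta|V)^{l+1}. \tag{7}$$

Let $Z_\zeta$ be the mean of $M_\zeta$ under $f_n\otimes f_n$. By (6) and (7) with $l=k$,
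$$Z_\zeta=1+a^2\zeta^k+o(1/n). \tag{8}$$

Give $(v,v')$ the density $f_n(v)f_n(v')M_\zeta(v,v')/Z_\zeta$, and set $Y_n=(v^2,v'^2,vv')$. We use (7) with $l=k-2$, whose remainder contributes $O(\lambda^{k-1})=o(n^{-1/2})$ to the mean of $Y_n$. For $j\le k-2$ we have $E_n[vH_j(v)]=1_{\{j=1\}}+o(n^{-1/2})$. Together with (6), this yields
$$EY_n=(1,1,\zeta)+o(n^{-1/2}). \tag{9}$$

The density of $(v,v')$ is at most $C_Af\otimes f$ and converges pointwise to $f\otimes f$. This gives convergence in total variation and uniform integrability of $\|Y_n\|^2$. The limiting covariance is $\operatorname{diag}(\sigma^2,\sigma^2,1)$, where $\sigma^2=\operatorname{Var}\varepsilon_1^2$.

In polar coordinates, the map
$$(u,u')\mapsto(\|u\|^2,\|u'\|^2,u^Tu')$$
sends Lebesgue measure on $\mathbb R^3\times\mathbb R^3$ to $2\pi^2$ times Lebesgue measure on its range. Hence the sum of three copies of $Y_n$ has a uniformly bounded density. Lemma 1 therefore applies along every sequence $|\zeta|\le A\lambda$. It also applies to $v^2$ under $f_n$, since the sum of two copies has a bounded density.

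Let $G_\zeta$ be the continuous density of the sum of $n$ copies of $Y_n$, and let $F_n$ be that of $\|\varepsilon\|^2$. We obtain
$$G_\zeta\le C_An^{-3/2},\qquad F_n(r^2)\asymp n^{-1/2}. \tag{10}$$
Since $(r^2-n)\zeta=o(\sqrt n)$, relation (9) also gives, uniformly in $|\zeta|\le A\lambda$,
$$G_\zeta(r^2,r^2,r^2\zeta)\sim F_n(r^2)^2(2\pi n)^{-1/2}. \tag{11}$$

**Step 2. A formula for $K_r$.** We have
$$\rho_r(\theta)=\frac{\pi^{n/2}r^{n-2}}{\Gamma(n/2)F_n(r^2)}\prod_if_n(r\theta_i).$$
By Stirling's formula and (10), this is at most $c^n$. Assertion (iii) follows.

The inner product of two independent uniform unit vectors has density $c_n(1-R^2)^{(n-3)/2}$, where $c_n\sim\sqrt{n/2\pi}$. If the vectors have densities $\rho_r$ and $\rho_{r'}$ instead, this density is multiplied by $E[\rho_r(Q\theta)\rho_{r'}(Q\theta')]$. The resulting density also equals
$$\frac{rr'\,G_0(r^2,r'^2,rr'R)}{F_n(r^2)F_n(r'^2)}$$
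for almost all $(r,r',R)$.

We may put $r'=r$ in this identity, because both sides are continuous. Indeed, the map $z\mapsto\prod_if_n((Qz)_i)$ is continuous from $\mathbb R^n\setminus\{0\}$ to $L^2(dQ)$. To see this, approximate $f_n$ in $L^2(\mathbb R)$ by uniformly bounded continuous functions, and note that the density of each $(Qz)_i$ is bounded, locally uniformly in $z$.

For two vectors of norm $r$ and inner product $r^2R$, the product of the $n$ Mehler kernels equals
$$(1-\zeta^2)^{-n/2}\exp\Big(\frac{r^2(\zeta R-\zeta^2)}{1-\zeta^2}\Big).$$
Consequently, for every $|\zeta|\le A\lambda$,
$$K_r(R)=\frac{r^2\,G_\zeta(r^2,r^2,r^2R)}{c_nF_n(r^2)^2}\;Z_\zeta^n\;\frac{(1-\zeta^2)^{n/2}}{(1-R^2)^{(n-3)/2}}\exp\Big(-\frac{r^2(\zeta R-\zeta^2)}{1-\zeta^2}\Big).$$

For (i), take $\zeta=R$ and use (8) and (11). For (ii), take $\zeta=\operatorname{sgn}(R)A\lambda/2$. The first two factors are then bounded, by (8) and (10). Moreover $\zeta R-\zeta^2\ge A\lambda|R|/4$, and $r^2\ge2n/3$ for large $n$. ∎

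**Lemma 3.** *Let $\omega,\omega'$ be independent and uniform on a subset of the unit sphere of $\mathbb R^m$ of relative measure $e^{-h}$. For $0\le u\le1/2$,*
$$P(|\omega^T\omega'|\ge u)\le3(1-u^2)^{m/2}e^{2hu}.$$

*Proof.* The cone $\mathcal C$ generated by the subset has Gaussian measure $e^{-h}$. Let $g,g'$ be standard Gaussian vectors with cross-covariance $uI_m$. The hypercontractive inequality of Nelson (1973) states that $E[F(g)G(g')]\le\|F\|_{1+u}\|G\|_{1+u}$. It gives
$$P(g\in\mathcal C,\ \pm g'\in\mathcal C)\le e^{-2h/(1+u)}.$$

The density of $(g,g')$ with respect to an independent pair is $\prod_iM_u(g_i,g_i')$. Dividing the last bound by $e^{-2h}$, we obtain
$$E\prod_iM_u(\chi\omega_i,\pm\chi'\omega_i')\le e^{2hu},$$
where $\chi,\chi'$ are independent chi variables with $m$ degrees of freedom, independent of $\omega,\omega'$.

Apply Jensen's inequality in $(\chi,\chi')$, and use $(E\chi)^2\ge m-1$. On $\{\pm\omega^T\omega'\ge u\}$, the conditional mean of the product is at least
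$$(1-u^2)^{-m/2}e^{-u^2/(1-u^2)}\ge(1-u^2)^{-m/2}e^{-1/3}.$$
Markov's inequality and $2e^{1/3}<3$ give the result. ∎

*Proof of Proposition 1.* Put $s=n-m$, $w=\omega^T\omega'$ and $R=q+(1-q)w$. Take $A>x+1$. In this proof, constants denoted by $c$ do not depend on $A$. We split the expectation into three ranges.

*The range $|R|\le A\lambda$.* We have $h=o(n\lambda)$ and $n\lambda^2\to\infty$. Lemma 3 therefore gives $w=o_P(\lambda)$, so $R/\lambda\to x$ in probability. Since $n\lambda^k=1$, Lemma 2(i) and bounded convergence show that this range contributes $\exp(a^2x^k)+o(1)$.

*The range $A\lambda<|R|\le1/4$.* For $A\lambda\le u\le1/4$, the event $|R|\ge u$ implies $|w|\ge u-q\geq 0$. Also
$$1-(u-q)^2\le(1-u^2)(1+3uq).$$
Since $s+nq+h\le cN$, Lemma 3 gives
$$P(|R|\ge u)\le3(1-u^2)^{n/2}e^{cNu}.$$
Split the range into at most $n$ intervals $u\le|R|<u+1/n$. On each of them, $(1-R^2)^{-(n-3)/2}\le c(1-u^2)^{-n/2}$. For $A>6c$, Lemma 2(ii) bounds the contribution of the range by
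$$C_An\exp\big(-(A/6-c)AN\lambda\big).$$
This tends to zero because $N\lambda\ge n^{1/3}$.

*The range $|R|>1/4$.* The density of $w$ is at most $e^h\sqrt n\,(1-w^2)^{(m-3)/2}$, and $1-w^2\le(1-R^2)/(1-q)^2$. So the density of $R$ is at most
$$e^{cN}(1-R^2)^{(m-3)/2}.$$
Take the geometric mean of bounds (ii) and (iii) of Lemma 2, with weight $s/(n-3)$ on (iii). For large $n$ this gives
$$K_r(R)\le C_A(1-R^2)^{-(m-3)/2}e^{cN-AN/48}.$$
The contribution of this range also tends to zero once $A$ is large enough. ∎

*Proof of Proposition 2.* We may return to the untruncated errors. Under $P$, given $z$ and $\varepsilon$, the matrix $Q$ is uniform among the orthogonal matrices that map $z$ to $\varepsilon$. Since $\theta^Tb/\|b\|=\sqrt q$, the vector $v$ is uniform among the unit vectors whose inner product with $\varepsilon/r$ is $\sqrt q$. We may thus write
$$v=\sqrt q\,\frac\varepsilon r+\sqrt{1-q}\,\frac{g^\perp}{\|g^\perp\|},\qquad g^\perp=g-\frac{g^T\varepsilon}{r^2}\,\varepsilon,$$
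where $g$ is standard Gaussian and independent of $(z,\varepsilon)$. Hence $\sqrt n\,v=\alpha\varepsilon+\alpha'g$, with
$$\alpha=\sqrt q+O_P(n^{-1/2}),\qquad\alpha'=\sqrt{1-q}+O_P(n^{-1/2}).$$
In particular $\sqrt n\,\alpha^k\to x^{k/2}$ in probability, and $\alpha^2+\alpha'^2=1+O_P(n^{-1/2})$.

For deterministic arguments, put $\bar H(\alpha,\alpha')=EH_k(\alpha\varepsilon_1+\alpha'g_1)$. The expression
$$n^{-1/2}\sum_i\big\{H_k(\alpha\varepsilon_i+\alpha'g_i)-\bar H(\alpha,\alpha')\big\}$$
is a polynomial in $(\alpha,\alpha')$. Its coefficients are $O_P(1)$, because $E\varepsilon_1^{2k}<\infty$. At our random arguments it therefore differs by $o_P(1)$ from its value at $(0,1)$. That value converges in law to $\mathcal N(0,1)$.

Only the $k$-th moment of $\varepsilon_1$ distinguishes $\bar H$ from its Gaussian version. Moreover, $EH_k(\sigma g_1)$ vanishes for odd $k$ and is a multiple of $(\sigma^2-1)^{k/2}$ for even $k$. Thus
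$$\bar H(\alpha,\alpha')=a\alpha^k+O\big(|\alpha^2+\alpha'^2-1|^{k/2}\big),$$
and $\sqrt n\,\bar H(\alpha,\alpha')\to ax^{k/2}$ in probability. This proves the assertion under $P$.

Under $P^\circ$, the vector $v$ is uniform on the sphere, and the same argument applies with $\alpha=0$. ∎

*Proof of Theorem 4.* In this proof $z$ denotes the error vector, and $Y=(\|z\|^2-n)/\sqrt{2n}$. By Lemma 1 and Scheffé's lemma, the density of $Y$ converges in $L^1$. For Gaussian errors the limit is the standard normal density $\varphi$. For the errors $\varepsilon^\circ$ it is the centered normal density $\tilde\varphi$ with variance $(E\varepsilon_1^4-1)/2$. The law of $z$ given $Y$ is the same in both models. This proves case (i).

From now on $z$ is standard Gaussian. In case (ii), let $\mathcal G$ be the σ-field generated by $X^Tz$. In case (iii), let it be generated by the fits $X\hat\beta_n(t)$, $t\in\mathrm T$. The fits determine the sets of minimizers, which consist of their representations of least $\ell^1$ norm.

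It suffices to prove that, for every smooth compactly supported $\psi$,
$$E\,\big|E[\,Y\psi(Y)-\psi'(Y)\mid\mathcal G\,]\big|\to0. \tag{12}$$
Indeed, $(y\psi-\psi')\varphi=-(\psi\varphi)'$. Such functions approximate in $L^1$ any integrable function with zero integral, in particular $\tilde\varphi-\varphi$. So (12) implies that the likelihood ratio on $\mathcal G$ tends to 1 in $L^1$. A maximal coupling then gives the theorem.

**Step 1. A direction that preserves the path.** We construct a cutoff $\chi(z)\in[0,1]$ and a vector field $e(z)$ with the following properties.

- (a) The function $\chi$ has a bounded Lipschitz constant, and $P(\chi=1)\to1$.
- (b) The field $\chi e$ is locally Lipschitz, and $E[1_{\{\chi>0\}}(\|e\|^2+\|\nabla e\|_{HS}^2)]=o(n)$.
- (c) Where $\chi>0$, a small move in the direction $z-e(z)$ does not change the generators of $\mathcal G$.

In case (ii), take $\chi=1$ and let $e$ be the projection of $z$ on the range of $X$.

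In case (iii), put $A=n^{-1/2}X$, $\xi=A^Tz$, $\eta=1/(3B)$ and
$$v_j=\sup_{t\in\mathrm T}|c_j(t)|/t .$$
The lasso residual is the projection of $y$ on a convex set. Hence the residual and the fit are 1-Lipschitz in $z$, and each $v_j$ is $B^{3/2}$-Lipschitz. So is $v_*$, the $(m+1)$-th largest of the $v_j$. Using linear interpolation, define

- $\chi=1$ if $v_*\le1-3\eta$, and $\chi=0$ if $v_*\ge1-2\eta$;
- $d_j=0$ if $v_j\le1-2\eta$, and $d_j=1$ if $v_j\ge1-\eta$.

Then (a) holds. Where $\chi>0$, the set $I=\{j:d_j>0\}$ has at most $m$ elements. There we put
$$D=\operatorname{diag}(d_j),\qquad M=DC_nD+I_p-D^2,\qquad\alpha=M^{-1}D\xi,\qquad e=AD\alpha .$$
The eigenvalue condition gives $M\succeq B^{-1}I_p$. The vector $\alpha$ is supported by $I$, and $\|\alpha\|\le B\|\xi_I\|$.

If $d_j=1$, the $j$-th equation of $M\alpha=D\xi$ reads $A_j^Te=A_j^Tz$. Moving $z$ along $z-e$, with $\hat\beta_n(t)$ fixed, therefore leaves $c_j(t)$ unchanged for these indices. All other indices satisfy $|c_j(t)|\le(1-\eta)t$. The optimality conditions thus persist under a small move, which proves (c).

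Denote a directional derivative by a dot. Almost everywhere, $\dot D$ is supported by $I$, and
$$\dot e=A\dot D\alpha+AD\dot\alpha,\qquad M\dot\alpha=D\dot\xi+\dot D(\xi-C_nD\alpha)+(2D-DC_n)\dot D\alpha .$$
The linear map $\dot z\mapsto D\dot\xi$ has squared Hilbert–Schmidt norm at most $Bm$. For any vector $u$, the map $\dot z\mapsto\dot Du$ has squared Hilbert–Schmidt norm
$$\sum_{j\in I}u_j^2\|\nabla d_j\|^2\le C\|u_I\|^2 .$$
All the other matrices have bounded norm when restricted to $I$. Thus
$$\|e\|^2+\|\nabla e\|_{HS}^2\le C(m+\|\xi_I\|^2).$$
The same local bounds show that $\chi e$, extended by zero, is locally Lipschitz. A union bound gives $E\max_{|I|\le m}\|\xi_I\|^2\le Cm\log(ep/m)=o(n)$. This proves (b).

**Step 2. Integration by parts.** For a compactly supported Lipschitz field $V$, put $\delta(V)=z^TV-\operatorname{div}V$. For Lipschitz $F$ we have
$$E[F\delta(V)]=E[V^T\nabla F],\qquad E\,\delta(V)^2\le E\|V\|^2+E\|\nabla V\|_{HS}^2 ;$$
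see Bellec and Zhang (2021) for the inequality.

Take $V=\chi\psi(Y)(z-e)$. By (c), $E[F\delta(V)]=0$ for every bounded Lipschitz function $F$ of finitely many generators of $\mathcal G$. Hence $E[\delta(V)\mid\mathcal G]=0$. On the other hand,
$$\frac{\delta(V)}{\sqrt{2n}}=\chi\Big(Y\psi(Y)-\frac{\|z\|^2}n\psi'(Y)\Big)-\frac{\psi(Y)\,z^T\nabla\chi}{\sqrt{2n}}-\frac{\delta(\chi\psi(Y)e)}{\sqrt{2n}} .$$

The second term tends to zero in $L^1$ by (a), since $\nabla\chi=0$ almost everywhere on $\{\chi=1\}$. The third tends to zero in $L^2$ by (b). The first differs from $Y\psi(Y)-\psi'(Y)$ by $o(1)$ in $L^1$. This proves (12). ∎

*Proof of Theorem 1.* Almost surely, the lasso path is unique, continuous and piecewise linear (Tibshirani, 2013). Its first $s+2$ variables enter one at a time, because a tie confines $y$ to a finite union of hyperplanes.

The distance in the theorem is non-decreasing in $s$, and so is $s\log(p/s)$ for $s\le n/3$. It is therefore enough to treat $0<x<\infty$. Put $\ell=\log(p/s)$. Then $\ell\asymp\log n$ and $s\asymp N/\log n$, and the support $F_0$ of $\beta$ has $o(s)$ elements.

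In Steps 1 and 2 the errors are either $\varepsilon^\circ$ or Gaussian. Let $\xi$ be $n^{-1/2}X^T$ times the error vector, and let $u(t)=\sqrt n(\hat\beta_n(t)-\beta)$. Then
$$c(t)=\xi-C_nu(t).$$
Given the errors, the $\xi_j$ are i.i.d. centered normal variables with variance $1+o_P(1)$.

Fix $\gamma\in(1-1/k,1)$ and put $\bar m=\lceil n^\gamma\rceil$. With probability tending to one, the following hold.

- We have $\|\xi\|_\infty\le C\sqrt{\log n}$, and the path vanishes for $t\ge n^C$.
- Every principal submatrix of $C_n-I_p$ of order at most $3\bar m$ has norm at most $\delta_n=C\sqrt{\bar m\log n/n}$.

The second property follows from a union bound and the fact that the singular values of an $n\times j$ standard Gaussian matrix lie within $\sqrt j+t$ of $\sqrt n$ with probability at least $1-2e^{-t^2/2}$ (Davidson and Szarek, 2001). We work on this event. Note that $\delta_n\log n\to0$.

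**Step 1. Variables that come close to entering.** Suppose that the path on $[t_*,\infty)$ uses at most $m$ variables, where $s\le m\le\bar m$. On this interval, the optimality conditions give
$$\|u(t)\|\le C\sqrt m\,\big(t+\sqrt{\log n}\big),\qquad\|u'(t)\|\le2\sqrt m . \tag{13}$$
Suppose also that $t_*\ge\sqrt\ell$. The curve $u(t)/t$, $t\ge t_*$, then has length at most $C\sqrt m\log n$, and it tends to zero at infinity. Put
$$e_j=\sup_{t\ge t_*}\big|((C_n-I_p)u(t))_j\big|/t .$$
Integrating along the curve and using Minkowski's inequality, we obtain
$$\|e_I\|\le C\delta_n\sqrt m\log n=o(\sqrt m)\qquad\text{for all }|I|\le m. \tag{14}$$

For $0\le\eta<1$, call an index $j\notin F_0$ *$\eta$-close on $[t_*,\infty)$* if $|c_j(t)|\ge(1-\eta)t$ for some $t\ge t_*$. At the largest such $t$ we have $u_j(t)=0$. Therefore every $\eta$-close index satisfies
$$|\xi_j|\ge(1-\eta-e_j)\,t_* . \tag{15}$$

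**Step 2. The selected projection.** Let $F_s$ be the set of the first $s$ variables to enter. At least $3s$ indices satisfy $|\xi_j|\ge(1-o_P(1))\sqrt{2\ell}$. Choose a set $I$ of $s$ of them outside $F_s\cup F_0$. By (13) and $|c_j(\tau_s)|\le\tau_s$,
$$\|\xi_I\|\le\sqrt s\,\tau_s+C\delta_n\sqrt s\,\big(\tau_s+\sqrt{\log n}\big).$$
Hence
$$\tau_s\ge(1-o_P(1))\sqrt{2\ell}. \tag{16}$$

The elements of $F_s\setminus F_0$ are 0-close on $[\tau_s,\infty)$. By (14) and (15),
$$\|\xi_{F_s}\|^2\ge(1-o_P(1))\,2s\ell .$$
The Gram matrix of $F_s$ is within $\delta_n$ of the identity. So the projection of the errors on these variables has squared norm at least $(x-o_P(1))N$.

**Step 3. Comparison with $\varepsilon^\circ$.** Write $X=QX_0$, condition on $X_0$, and use $F_s$ as the label, as in Section 3.1. We have
$$2\log|\mathcal D|\le2s\log(ep/s)=(x+o(1))N .$$
By Step 2, condition (C-2) holds uniformly over sets of matrices $X_0$ whose probability tends to one. Theorem 3 shows that the distance $d_X$ between the two versions of $(F_s,X_{F_s}^Ty)$, with errors $\varepsilon$ and $\varepsilon^\circ$, tends to $\Psi(x)$. The same holds with $s+1$ in place of $s$.

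Given $X$, the stopped path determines $(F_s,X_{F_s}^Ty)$ through the optimality conditions. It is in turn determined by $(F_{s+1},X_{F_{s+1}}^Ty)$. The distance between the stopped paths with errors $\varepsilon$ and $\varepsilon^\circ$ therefore tends to $\Psi(x)$.

**Step 4. Comparison with Gaussian errors.** Fix a small $\eta>0$, and put $\mathrm T=[(1-\eta)\sqrt{2\ell},\infty)$. By (16), with probability tending to one the stopped path can be read from the path on $\mathrm T$. This holds both for $\varepsilon^\circ$ and for Gaussian errors. It remains to verify Theorem 4(iii) with $m=\bar m$, and only its last condition needs proof.

Suppose that at least $\bar m/2$ indices are $\eta$-close on $\mathrm T$. Let $t_*\in\mathrm T$ be the largest value for which this remains true on $[t_*,\infty)$. On that interval the path uses at most $\bar m/2+|F_0|\le\bar m$ variables. By (14) and (15), at least $\bar m/4$ indices then satisfy
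$$|\xi_j|\ge(1-3\eta)\sqrt{2\ell}.$$
But the number of such indices is
$$O_P\big(pe^{-(1-7\eta)\ell}\big)=O_P(sp^{7\eta}),$$
which is $o_P(\bar m)$ if $\eta$ is small enough.

Hence, with probability tending to one, at most $\bar m$ indices satisfy $\sup_{t\in\mathrm T}|c_j(t)|/t>1-\eta$. By Theorem 4, the distance $d_X$ between the stopped paths with errors $\varepsilon^\circ$ and with Gaussian errors tends to zero. Step 3 and the triangle inequality complete the proof. ∎
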